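\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{Random Search Hyper-Parameter Tuning: The Exact Error Of\\ Expected Improvement Estimation At All Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decision to stop a hyperparameter search depends on how much accuracy another iteration is expected to add. For random search, Navon and Bronstein estimated this gain after a fixed number $k$ of iterations, with error $6\sqrt{\log k/k}$ and probability $1-1/\sqrt k$. Under the same assumptions, and for any $\delta\le 1/e$, we give a closed-form estimator whose error is at most $(1-\delta^{1/k})/2\le\log(1/\delta)/(2k)$ \emph{at all iterations simultaneously}, with probability $1-\delta$. No function of the observed accuracies has a smaller worst-case error, even at one $k$ fixed in advance. Continuous monitoring therefore costs nothing, whereas the best previous simultaneous bound loses a factor of at least $\log\log k$. The underlying bound on the gain fails for every $\delta>1/e$, and its dependence on the best accuracy found so far is optimal up to rounding. We also obtain matching upper and lower bounds for several further iterations, for grid search in random order, and for smooth response surfaces.
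\end{abstract}

\section{Introduction}

Random search \cite{BB} draws hyperparameter configurations independently from a fixed distribution, trains a model with each, and keeps the best. Training is expensive, so one would like to know after every iteration what the next is worth. Three things make this difficult:
\begin{itemize}
\item The gain depends only on accuracies above the current record, where there are no observations.
\item The gain after $k$ iterations is typically of order $1/k$ or less, so an error bound must be at least that small to be informative.
\item The decision to stop is made while looking at the results, so a guarantee for one prespecified $k$ need not apply when the search ends.
\end{itemize}

Navon and Bronstein \cite{NB} posed the estimation problem without assumptions on the distribution of the accuracy. Their main theorem gives the error $6\sqrt{\log k/k}$ for a fixed $k$. More recently, Hays et al.\ \cite{HLBR} bounded the gain at all iterations simultaneously by bounding the \emph{probability} of an improvement. That probability obeys a law of the iterated logarithm, so their approach cannot go below the order $\log\log k/k$.

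We show that the expected gain behaves differently. For every $\delta\le1/e$, with probability at least $1-\delta$, the expected gain of iteration $k+1$ is at most
\[
W_k\bigl(1-(\delta W_k)^{1/k}\bigr)\;\le\;1-\delta^{1/k}\qquad\text{for all }k\ge1,
\]
where $W_k$ is one minus the best accuracy so far. The right side is exactly the best bound possible at a single $k$. Half of the left side is an estimator that attains the minimax error at all iterations on one event.

\subsection{Proof overview}

Each iteration multiplies the gap $W_k$, in conditional expectation, by a factor $a(W_k)\le1$. The expected gain is $W_k(1-a(W_k))$. The key observation is that, for every distribution, $a(W_k)$ can only increase during the search. This makes $W_k/a(W_k)^k$ a supermartingale, and Ville's inequality keeps it below $1/\delta$ forever. Solving for $a(W_k)$ gives the bound above.

For the lower bounds we hide a rare perfect configuration. Two-point distributions give the minimax error. Adding a third point of small mass shows that the dependence on $W_k$ is forced, and identifies the threshold $1/e$. A distribution with infinitely many atoms gives a sharp integral test for the behavior as $W_k\to0$.

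\section{Related work}

Expected validation performance describes the best accuracy as a function of the budget, and Dodge et al.\ \cite{D19,D21} study its estimation. Lourie, Cho and He \cite{LCH} give distribution-free confidence bands for such tuning curves from a sample of fixed size. Lourie, He and Cho \cite{LHC} extrapolate the curves with a parametric model of the tail. Zhang, Wen and Chen \cite{ZWC} study the limits of a related extrapolation problem, with binary outcomes averaged over many tasks.

Navon and Bronstein \cite{NB} analyze a plug-in estimator of the gain with the Dvoretzky--Kiefer--Wolfowitz inequality. They also argue for a lower bound of order $1/k$ by examining a plug-in estimator in a Gaussian model. For a fixed $k$, an upper bound of order $1/k$ already follows from the tolerance limits of Wilks \cite{W}: with confidence $1-\delta$, the probability of beating the record is at most $1-\delta^{1/k}$. We claim no novelty for that observation.

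The closest work is that of Hays, Laufer, Barocas and Raghavan \cite{HLBR}. In our notation, their distribution-free bound on the gain is $W_k\bar p_k$, where $\bar p_k$ bounds the improvement probability at all $k$ simultaneously. They give an explicit $\bar p_k$ of order $\log(k/\delta)/k$, and another that is asymptotically near-optimal. They also treat noisy evaluation, which we do not. For a continuous distribution, the improvement probability $p_k$ satisfies $\limsup kp_k/\log\log k=1$ almost surely \cite{RS}. Hence every valid sequence has $\limsup k\bar p_k/\log\log k\ge1$. Theorem~\ref{thm:main} removes this factor from the worst-case error and attains the exact optimum. Theorem~\ref{thm:gap} keeps the factor $W_k$ and replaces $\log\log k$ by $\log\log(1/W_k)$, which stays bounded whenever the best attainable accuracy is below one.

Our tools have a long history. Mixing supermartingales is the method of Robbins \cite{R}; see also \cite{HRMS}, and \cite{WR} for sampling without replacement. Dividing a distance by its expected contraction is familiar from multiplicative drift analysis \cite{DJW}, where a known contraction bounds a running time. Here the contraction is the unknown. For smooth surfaces we use local polynomial reproduction \cite{Wen}, together with the idea of averaging over the holes of a random design instead of taking the largest \cite{KS}.

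\section{Preliminaries}

\subsection{The expected gain}

Let $h_1,h_2,\dots$ be i.i.d.\ configurations and let $X_1,X_2,\dots\in[0,1]$ be the resulting i.i.d.\ accuracies. Their distribution function $F$ is arbitrary. Write $\F_k=\sigma(X_1,\dots,X_k)$ and
\[
Y_k=\max_{i\le k}X_i,\qquad Z_i=1-X_i,\qquad W_k=1-Y_k=\min_{i\le k}Z_i,\qquad W_0=1.
\]
We write $Z$ for a generic copy of $Z_i$. Logarithms are natural.

\begin{definition}
The expected gain from $m$ further iterations is
\[
G_{k,m}=\E[\,Y_{k+m}-Y_k\mid\F_k\,],\qquad\text{and}\qquad G_k=G_{k,1}=\int_{Y_k}^1(1-F(x))\,dx .
\]
\end{definition}

The main theorem of \cite{NB} is stated for the expectation over $h_{k+1}$, which is $G_k$, while its derivation works with the average $\E G_k=\int_0^1F^k(1-F)$. We focus on $G_k$ and settle the easier averaged problem in Proposition~\ref{prop:avg}. We will use the constant
\[
c_k=\max_{0\le t\le1}t^k(1-t)=\frac{k^k}{(k+1)^{k+1}}<\frac1{ek}.
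\]

\subsection{Ville's inequality}

\begin{theorem}[Ville \cite{V}]\label{thm:ville}
If $(M_k)_{k\ge0}$ is a nonnegative supermartingale and $t>0$, then $\Prob(\exists k:\ M_k\ge t)\le\E M_0/t$.
\end{theorem}

\section{Estimator theorem}

Our main result covers every iteration and every number of further iterations.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1/e$ and define
\[
\widehat G_{k,m}=\frac{W_k}{2}\Bigl(1-(\delta W_k)^{m/k}\Bigr).
\]
For every distribution $F$ on $[0,1]$, with probability at least $1-\delta$, simultaneously for all integers $k,m\ge1$,
\begin{equation}\label{eq:main}
\bigl|\widehat G_{k,m}-G_{k,m}\bigr|\;\le\;\widehat G_{k,m}\;\le\;\frac{1-\delta^{m/k}}2\;\le\;\frac{m\log(1/\delta)}{2k}.
\end{equation}
The guarantee for the first inequality holds for all $0<\delta<1$.
\end{theorem}

In particular, \eqref{eq:main} holds when the search is stopped, however that moment is chosen. At the confidence level $\delta=1/\sqrt k$ of \cite{NB}, with $k\ge8$, the error for one further iteration is at most
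\[
\frac{\log k}{4k}\qquad\text{in place of}\qquad6\sqrt{\frac{\log k}{k}} .
\]
For $k=100$ and $\delta=0.1$, the bound of \cite{NB} is about $1.29$. The midpoint of the explicit interval of \cite{HLBR} has a worst-case error bound of about $0.034$, and \eqref{eq:main} gives about $0.011$.

\section{Theorem development}

If $Z=0$ almost surely, all gains vanish, so assume $\Prob(Z>0)>0$. For $0<w\le1$ define
\[
a(w)=\E\min\Bigl(\frac Zw,1\Bigr)=\frac1w\int_0^w\Prob(Z>z)\,dz .
\]
The first expression shows that $a$ is nonincreasing and takes values in $(0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $W_k=0$, both the gain and its estimate are zero. When $W_k>0$, Jensen's inequality gives
\[
\E[W_{k+m}\mid\F_k]=\int_0^{W_k}\Prob(Z>z)^m\,dz\;\ge\;W_k\,a(W_k)^m ,
\]
and therefore
\begin{equation}\label{eq:jensen}
0\le G_{k,m}\le W_k\bigl(1-a(W_k)^m\bigr).
\end{equation}
Apply Lemma~\ref{lem:key} below with the constant function $\varphi=\delta$. With probability at least $1-\delta$, we have $a(W_k)^k\ge\delta W_k$ for every $k$ with $W_k>0$. On this event \eqref{eq:jensen} gives $0\le G_{k,m}\le2\widehat G_{k,m}$ for all $k$ and $m$. This is the first inequality in \eqref{eq:main}.

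For the second, put $\alpha=m/k$. If $\delta\le1/e$ and $0<w\le1$, then
\[
\frac{d}{dw}\Bigl[w\bigl(1-(\delta w)^\alpha\bigr)\Bigr]=1-(1+\alpha)(\delta w)^\alpha\ge1-(1+\alpha)e^{-\alpha}\ge0 .
\]
So $\widehat G_{k,m}$ is largest when $W_k=1$. The third inequality is $1-e^{-x}\le x$.
\end{proof}

It remains to prove the lemma. We state it in a general form that will be used again.

\begin{lemma}\label{lem:key}
For every nonincreasing $\varphi:(0,1]\to[0,\infty)$,
\[
\Prob\Bigl(\exists k\ge1:\ W_k>0\ \text{ and }\ a(W_k)^k<W_k\,\varphi(W_k)\Bigr)\le\int_0^1\varphi(w)\,dw .
\]
\end{lemma}

\begin{proof}
Fix $v\in(0,1]$. Put $V_k=\min(W_k,v)$ and
\[
M_k^v=\frac{V_k}{a(V_k)^k},
\]
with $M_k^v=0$ when $V_k=0$. Suppose $V_k>0$. Since $V_{k+1}=\min(V_k,Z_{k+1})$, we have $\E[V_{k+1}\mid\F_k]=V_k\,a(V_k)$. Since $a$ is nonincreasing, $a(V_{k+1})\ge a(V_k)$ whenever $V_{k+1}>0$. Hence
\[
\E[M_{k+1}^v\mid\F_k]\le\frac{\E[V_{k+1}\mid\F_k]}{a(V_k)^{k+1}}=M_k^v .
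\]
If $V_k=0$, then $M^v_{k+1}=0$. Thus $M^v$ is a nonnegative supermartingale with $M_0^v=v$.

We may assume $\int_0^1\varphi<\infty$. We may also assume that $\varphi$ is left-continuous, since passing to left limits enlarges the event and preserves the integral. Then $\varphi(w)=\mu([w,1])$ for a $\sigma$-finite measure $\mu$ on $(0,1]$. By Tonelli's theorem, $M_k=\int M_k^v\,\mu(dv)$ is a nonnegative supermartingale with
\[
M_0=\int v\,\mu(dv)=\int_0^1\varphi(w)\,dw .
\]
If $W_k>0$, keeping only $v\ge W_k$ in the integral gives $M_k\ge W_k\varphi(W_k)/a(W_k)^k$. On the event in the lemma, therefore, $M_k>1$ for some $k$. Theorem~\ref{thm:ville} completes the proof.
\end{proof}

The theorem also improves the guarantee for the estimator of \cite{NB} itself. That estimator is $S_k=\int_0^1\widehat F_k^{\,k}(1-\widehat F_k)$, where $\widehat F_k$ is the empirical distribution function. For $\delta\le1/e$ we have $0\le S_k\le c_k\le1/(k+1)\le1-\delta^{1/k}$. So, with probability at least $1-\delta$, we have $|S_k-G_k|\le1-\delta^{1/k}$ for all $k$.

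\subsection{Estimator development}

We now adapt the estimator to three further situations.

\paragraph{Accuracies close to one.}
Theorem~\ref{thm:main} bounds $kG_k/W_k$ by $\log(1/\delta)+\log(1/W_k)$. A small concession at $W_k=1$ reduces the second term to an iterated logarithm. Call $\psi:[0,\infty)\to[1,\infty)$ a \emph{boundary} if it is nondecreasing and $1$-Lipschitz, and put
\[
J(\psi)=\int_0^\infty e^{-\psi(\ell)}\,d\ell .
\]

\begin{theorem}\label{thm:gap}
For every boundary $\psi$ and every $F$, with probability at least $1-J(\psi)$,
\[
G_{k,m}\le\frac{mW_k}{k}\,\psi\Bigl(\log\frac1{W_k}\Bigr)\qquad\text{for all }k,m\ge1\text{ with }W_k>0 .
\]
\end{theorem}

\begin{proof}
Let $\varphi(w)=w^{-1}e^{-\psi(\log(1/w))}$. This function is nonincreasing because $\ell-\psi(\ell)$ is nondecreasing, and its integral is $J(\psi)$. Apply Lemma~\ref{lem:key}, then \eqref{eq:jensen} and $1-e^{-x}\le x$.
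\end{proof}

For example, when $\delta\le1/e$, the boundary $\psi(\ell)=\log\frac1{2\delta}+2\log(2+\ell)$ has $J(\psi)=\delta$. With probability at least $1-\delta$ it gives, for all $k$ with $W_k>0$,
\begin{equation}\label{eq:loglog}
G_k\le\frac{W_k}k\Bigl[\log\frac1{2\delta}+2\log\Bigl(2+\log\frac1{W_k}\Bigr)\Bigr].
\end{equation}
As before, half of the right side serves both as an estimator and as its error bound.

\paragraph{Grid search.}
The extension to grid search was left open in \cite{NB}. For a fixed visiting order nothing useful can be said, because the next accuracy can be $0$ or $1$ after the same run of zeros. A random order is enough.

Suppose $N$ configurations with fixed accuracies in $[0,1]$ are visited in uniformly random order, without repetition. Let $G_k$ be the conditional expected gain of the next visit. For $1\le k<N$ define
\[
H_k(r)=\prod_{j=0}^{k-1}\Bigl(1-\frac r{N-j}\Bigr),
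\]
and let $r_k$ be the unique solution of $H_k(r)=\delta$ in $(0,N-k+1)$.

\begin{theorem}\label{thm:grid}
Let $0<\delta\le1/e$. For every grid, with probability at least $1-\delta$,
\[
\Bigl|G_k-\frac{r_k}{2(N-k)}\Bigr|\le\frac{r_k}{2(N-k)}\qquad\text{for all }1\le k<N .
\]
For any single $k$, no function of the observed accuracies guarantees an error below $(\lceil r_k\rceil-1)/(2(N-k))$ with probability $1-\delta$ on every grid of size $N$.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

\paragraph{Smooth response surfaces.}
When the accuracy is a smooth function of the configuration, an estimator that uses the configurations can beat the order $1/k$. Let $h_i$ be uniform on $[0,1]^d$ and let $X_i=f(h_i)$. For $s>0$ put $n=\lceil s\rceil-1$. Let $\mathcal C^s$ be the class of $n$ times continuously differentiable $f:[0,1]^d\to[0,1]$ whose partial derivatives of order $n$ are H\"older continuous with exponent $s-n$ and constant $1$. Define
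\[
\underline f(x)=\inf\{g(x):g\in\mathcal C^s,\ g(h_i)=X_i\text{ for }i\le k\},\qquad
\widetilde G_k=\int_{[0,1]^d}\bigl(\underline f(x)-Y_k\bigr)_+\,dx .
\]

\begin{theorem}\label{thm:smooth}
There are $c,C>0$, depending only on $s$ and $d$, such that the following holds for $k\ge2$ and $e^{-k}\le\delta\le1/e$. For every $f\in\mathcal C^s$, with probability at least $1-\delta$,
\[
\bigl|\widetilde G_k-G_k\bigr|\le C\Bigl(\frac{\log(1/\delta)}k\Bigr)^{1+s/d}.
\]
No estimator based on $(h_i,X_i)_{i\le k}$ has this guarantee with $c$ in place of $C$.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

This result is for a fixed $k$. It needs no condition on the number or shape of the maxima of $f$.

\section{Lower bound}

We first show that the error in Theorem~\ref{thm:main} cannot be reduced, even for one pair $(k,m)$ chosen in advance.

\begin{theorem}\label{thm:lower}
Fix $k,m\ge1$ and $0<\delta<1$. If $T=T(X_1,\dots,X_k)$ satisfies $\Prob(|T-G_{k,m}|\le\epsilon)\ge1-\delta$ for every $F$, then
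\[
\epsilon\ge\frac{1-\delta^{m/k}}2 .
\]
If $T$ may also use independent randomness and $\delta<1/2$, the same bound holds with $\delta/(1-\delta)$ in place of $\delta$.
\end{theorem}

\begin{proof}
Let $X$ equal $0$ with probability $q$, and $1$ otherwise. With probability $q^k$ all observations are zero, and then $G_{k,m}=1-q^m$. So $|T(0,\dots,0)-(1-q^m)|\le\epsilon$ for every $q\in(\delta^{1/k},1]$. Comparing $q=1$ with $q\downarrow\delta^{1/k}$ proves the first claim.

For randomized $T$, the case $q=1$ shows that $|T(0,\dots,0)|\le\epsilon$ with probability at least $1-\delta$. If $1-q^m>2\epsilon$, the estimator thus fails with probability at least $q^k(1-\delta)$. Hence $1-q^m\le2\epsilon$ whenever $q^k>\delta/(1-\delta)$.
\end{proof}

Theorem~\ref{thm:lower} concerns the worst case $W_k=1$. The next result shows that the dependence on $W_k$ is also optimal. Call $U(k,w)$ a \emph{$\delta$-envelope} if, for every $F$,
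\[
\Prob\bigl(G_k\le U(k,W_k)\text{ for all }k\ge1\bigr)\ge1-\delta .
\]
By Theorem~\ref{thm:main}, $U^*(k,w)=w(1-(\delta w)^{1/k})$ is a $\delta$-envelope. More generally, suppose an estimator $T(k,W_k)$ has a simultaneous error bound $\epsilon(k,W_k)$ at confidence $1-\delta$. Then $2\epsilon$ is a $\delta$-envelope, because the point mass at $1-w$ forces $|T(k,w)|\le\epsilon(k,w)$.

\begin{theorem}\label{thm:pointwise}
Let $0<\delta<1$, and let $U$ be a $\delta$-envelope with $U(n,1)\le1-\delta^{1/n}$ for all $n$. For $k\ge1$ and $0<w<1$ put $\nu=k\log\delta/\log(\delta w)$, so that $U^*(k,w)=w(1-\delta^{1/\nu})$. Then
\[
U(k,w)\;\ge\;w\bigl(1-\delta^{1/(\lfloor\nu\rfloor+1)}\bigr)\;\ge\;\frac\nu{\nu+1}\,U^*(k,w).
\]
\end{theorem}

\begin{proof}
Put $n=\lfloor\nu\rfloor+1$ and $b=\delta^{1/n}$. Since $0<\nu<k$, we have $\nu<n\le k$. Suppose that $U(k,w)<w(1-b)$. For small $\eta>0$ let $q=b-\eta w-\eta^2$, and consider the distribution
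\[
\Prob(Z=1)=q,\qquad\Prob(Z=w)=\eta,\qquad\Prob(Z=0)=1-q-\eta .
\]
If $W_n=1$, then $G_n=1-\E Z=1-b+\eta^2>U(n,1)$. If $W_k=w$, then $G_k=w(1-q-\eta)$, which exceeds $U(k,w)$ for small $\eta$. So the envelope fails on each of the disjoint events $\{W_n=1\}$ and $\{W_n=W_k=w\}$. Their total probability is
\[
q^n+\bigl((q+\eta)^n-q^n\bigr)(q+\eta)^{k-n}
=\delta+\eta\,n\,b^{n-1}\bigl(b^{k-n}-w\bigr)+O(\eta^2).
\]
Since $n>\nu$, we have $b^{k-n}=\delta^{k/n-1}>\delta^{k/\nu-1}=w$. The failure probability therefore exceeds $\delta$ for small $\eta$, a contradiction. The second inequality holds because $x\mapsto1-\delta^x$ is concave and vanishes at zero.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $0<\delta<1$. The function $U(k,w)=1-\delta^{1/k}$ is a $\delta$-envelope if and only if $\delta\le1/e$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Suppose $U$ is a $\delta$-envelope with $\delta>1/e$. Apply Theorem~\ref{thm:pointwise} at $w=1/(e\delta)<1$, multiply by $k$, and let $k\to\infty$. This gives $\log(1/\delta)\ge w\log(1/(\delta w))=1/(e\delta)$. That is false, since $\log x<x/e$ for $x\ne e$.
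\end{proof}

Next, the failure probability in Theorem~\ref{thm:gap} is correct up to a universal factor for every boundary.

\begin{theorem}\label{thm:test}
There is a universal $c>0$ such that for every boundary $\psi$ some $F$ satisfies
\[
\Prob\Bigl(\exists k:\ W_k>0\ \text{ and }\ G_k>\frac{W_k}k\,\psi\Bigl(\log\frac1{W_k}\Bigr)\Bigr)\ge c\min\{1,J(\psi)\}.
\]
If $J(\psi)=\infty$, then for this $F$ there are almost surely infinitely many such $k$.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

In particular, $\psi(\ell)=C+\log(1+\ell)$ fails almost surely for some $F$, however large $C$ is. The iterated logarithm in \eqref{eq:loglog} is therefore necessary.

The lower bound in \cite{NB} is phrased in terms of the mean absolute error. Its minimax value can also be found exactly.

\begin{proposition}\label{prop:mae}
Let $\rho_k\in(0,1)$ solve $\rho_k=c_k(1-\rho_k)^{k+1}$. Then
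\[
\inf_T\sup_F\E|T-G_k|=\rho_k ,
\]
and $T=\rho_kW_k$ attains the infimum. As $k\to\infty$, $k\rho_k$ tends to the solution $0.278\ldots$ of $x=e^{-1-x}$.
\end{proposition}

\begin{proof}
The substitution $1-p=(1-\rho_k)t$ gives
\begin{equation}\label{eq:rho}
\max_{\rho_k\le p\le1}(1-p)^k(p-\rho_k)=c_k(1-\rho_k)^{k+1}=\rho_k .
\end{equation}
With $p(x)=1-F(x)$ we have $G_k-\rho_kW_k=\int_0^1\mathbf 1\{Y_k\le x\}(p(x)-\rho_k)\,dx$. Thus
\[
\E|G_k-\rho_kW_k|\le\int_0^1(1-p(x))^k\,|p(x)-\rho_k|\,dx\le\rho_k .
\]
Conversely, let $t_0=T(0,\dots,0)$. If $t_0\ge\rho_k$, the error under the point mass at zero is at least $\rho_k$. Otherwise take Bernoulli accuracies whose parameter $p$ is the maximizer in \eqref{eq:rho}. The all-zero sample then contributes $(1-p)^k(p-t_0)\ge\rho_k$.

Finally, $k\rho_k\le kc_k<1/e$ and $kc_k\to1/e$. So every limit point of $k\rho_k$ solves $x=e^{-1-x}$.
\end{proof}

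We finish with the averaged gain, for which the data do not help in the worst case.

\begin{proposition}\label{prop:avg}
The constant $c_k/2$ estimates $\E G_k$ with error at most $c_k/2<1/(2ek)$ for every $F$. For $\delta\le1/e$, no function of $X_1,\dots,X_k$ guarantees a smaller error with probability $1-\delta$ for every $F$.
\end{proposition}

\begin{proof}
We have $\E G_k=\int_0^1F^k(1-F)\in[0,c_k]$. The endpoints are attained by Bernoulli accuracies with parameters $0$ and $1/(k+1)$. Both produce the all-zero sample with probability at least $(k/(k+1))^k>1/e$. The estimate on that sample must therefore be within the guaranteed error of both $0$ and $c_k$.
\end{proof}

\section{Conclusion}

For $\delta\le1/e$, the minimax error in estimating the gain of the next random search iteration from the observed accuracies, at confidence $1-\delta$, is exactly
\[
\frac{1-\delta^{1/k}}2 .
\]
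The value is the same whether the guarantee is required at one iteration or at all of them. Among envelopes that attain it, $W_k(1-(\delta W_k)^{1/k})$ is pointwise smallest up to rounding. The same method handles grid search in random order, and H\"older smoothness improves the fixed-$k$ rate to $(\log(1/\delta)/k)^{1+s/d}$.

Two questions remain open: the exact simultaneous error when $\delta>1/e$, and the conditions under which an adaptive method such as Bayesian optimization admits a comparable guarantee.

\appendix

\section*{Appendix A}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Write the accuracies on the grid as $1-z_1,\dots,1-z_N$, and let $\F_k$ record the first $k$ visits. While $W_k>0$, put
\[
R_k=\sum_{i=1}^N\Bigl(1-\frac{z_i}{W_k}\Bigr)_+ .
\]
This quantity is nonincreasing in $k$. Visited configurations contribute zero, so $0\le R_k\le N-k$ and
\[
G_k=\frac{W_kR_k}{N-k},\qquad\E[W_{k+1}\mid\F_k]=W_k\Bigl(1-\frac{R_k}{N-k}\Bigr).
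\]
For $0\le k<N$ let $M_k=W_k/H_k(R_k)$, with $H_0=1$, and let $M_k=0$ when $W_k=0$. The denominator is positive because $R_k<N-k+1$.

We check that $M$ is a supermartingale. If $W_k=0$ or $R_k=N-k$, then $W_{k+1}=0$ and $M_{k+1}=0$. Otherwise $H_{k+1}(R_{k+1})\ge H_{k+1}(R_k)>0$ whenever $W_{k+1}>0$, and so
\[
\E[M_{k+1}\mid\F_k]\le\frac{W_k\bigl(1-R_k/(N-k)\bigr)}{H_{k+1}(R_k)}=M_k .
\]
Since $M_0=1$, Theorem~\ref{thm:ville} shows that, with probability at least $1-\delta$, we have $W_k\le H_k(R_k)/\delta$ for all $k$ with $W_k>0$.

We claim that $W_kR_k\le r_k$ on this event. This is clear if $R_k\le r_k$. Otherwise let $x=R_k/r_k>1$. The function $\log H_k$ is concave on $[0,N-k+1)$ and vanishes at zero, so $H_k(R_k)\le\delta^x$. Hence
\[
W_kR_k\le r_k\,x\,\delta^{x-1}\le r_k\,x\,e^{1-x}\le r_k .
\]
Thus $0\le G_k\le r_k/(N-k)$ for all $k$, which is the upper bound.

For the lower bound let $j=\lceil r_k\rceil-1\le N-k$. Compare the all-zero grid with a grid of $j$ ones and $N-j$ zeros. On the second grid, the first $k$ accuracies are all zero with probability $H_k(j)>\delta$, and then $G_k=j/(N-k)$. The estimate on the all-zero sample must be within the guaranteed error of both $0$ and $j/(N-k)$.
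\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Constants depend only on $s$ and $d$, and may change from line to line. The class $\mathcal C^s$ is compact in the uniform norm, so $\underline f$ is lower semicontinuous, and hence measurable, jointly in $x$ and the data. Put $D=f-\underline f\in[0,1]$ and $A_j=\{x:f(x)>Y_j\}$. Since $G_k=\int(f-Y_k)_+$,
\begin{equation}\label{eq:local}
0\le G_k-\widetilde G_k\le\int_{A_k}D(x)\,dx .
\end{equation}

\emph{The error at one point.} By equivalence of norms, there is $K\ge1$ such that $\sup_Q\|\nabla P\|\le(K/t)\sup_Q|P|$ for every polynomial $P$ of degree at most $n$ and every cube $Q$ of side $t$. Fix an integer $L\ge2K\sqrt d$ and divide $Q$ into $L^d$ equal subcubes. If every subcube contains one of $h_1,\dots,h_k$, then
\[
\sup_Q|P|\le\max_{h_i\in Q}|P(h_i)|+\tfrac12\sup_Q|P| ,
\]
so $\sup_Q|P|\le2\max_{h_i\in Q}|P(h_i)|$.

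Given $x$ and $0<t\le1$, choose a cube $Q\subset[0,1]^d$ of side $t$ that contains $x$. Let $g\in\mathcal C^s$ agree with the data, and let $P$ be the Taylor polynomial of $f-g$ of degree $n$ at $x$. Since $f-g$ vanishes at the sample points, $|P(h_i)|\le Ct^s$ for $h_i\in Q$. If all subcubes are occupied, it follows that $|f(x)-g(x)|=|P(x)|\le Ct^s$ for every such $g$. A union bound gives
\[
\Prob\bigl(D(x)>Ct^s\bigr)\le L^d\exp\bigl(-k(t/L)^d\bigr).
\]
With $C\ge1$ this also holds for $t>1$, because $D\le1$. Integrating the tail gives, uniformly in $x$,
\begin{equation}\label{eq:moment}
\bigl(\E D(x)^q\bigr)^{1/q}\le C(q/k)^{s/d}\qquad(q\ge1).
\end{equation}

\emph{The integrated error.} Let $q\ge1$ be an integer and let $j=\lfloor k/2\rfloor$. For fixed $x_1,\dots,x_q$ we have $\Prob(x_1,\dots,x_q\in A_k)=\Prob(X_1<\min_if(x_i))^k$. Therefore
\[
\Prob(x_1,\dots,x_q\in A_k)^{1/2}\le\Prob(x_1,\dots,x_q\in A_j).
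\]
Write $|A_j|$ for the volume of $A_j$. Fubini's theorem, the Cauchy--Schwarz and H\"older inequalities, and \eqref{eq:moment} give
\begin{align*}
\E\Bigl(\int_{A_k}D\Bigr)^q
&\le\int\Prob(x_1,\dots,x_q\in A_k)^{1/2}\prod_{i=1}^q\bigl(\E D(x_i)^{2q}\bigr)^{1/(2q)}\,dx_1\cdots dx_q\\
&\le\bigl(C(q/k)^{s/d}\bigr)^q\;\E|A_j|^q .
\end{align*}
Now $|A_j|=1-F(Y_j)$ satisfies $\Prob(|A_j|>u)\le(1-u)^j$ for $0\le u\le1$. Hence
\[
\E|A_j|^q\le\frac{q!\,j!}{(q+j)!}\le\Bigl(\frac q{j+1}\Bigr)^q\le\Bigl(\frac{2q}k\Bigr)^q .
\]
By \eqref{eq:local}, the $L^q$ norm of $G_k-\widetilde G_k$ is at most $C(q/k)^{1+s/d}$. Markov's inequality with $q=\lceil\log(1/\delta)\rceil$ proves the upper bound.

\emph{The lower bound.} Put $v=\log(1/\delta)/(8k)\le1/8$ and $t=v^{1/d}$. Fix a nonzero smooth $\chi\ge0$ with compact support in $(0,1)^d$. Let $f_0=0$ and $f_1(x)=c't^s\chi(x/t)$, where the constant $c'>0$ is small enough that $f_1\in\mathcal C^s$ for all $t\le1$. The sample misses $[0,t]^d$ with probability
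\[
(1-v)^k\ge e^{-2kv}=\delta^{1/4}>2\delta .
\]
On this event $f_0$ and $f_1$ produce the same data, while their gains are $0$ and $\int f_1=c''v^{1+s/d}$. Suppose an estimator has error at most $\epsilon$ with probability $1-\delta$ under each. Run it with the same configurations and the same auxiliary randomness in both cases. With positive probability the sample misses $[0,t]^d$ and both guarantees hold. Therefore $2\epsilon\ge c''v^{1+s/d}$.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Write $\psi_j=\psi(j)$ and define, for $j\ge0$,
\[
p_{-1}=1,\qquad p_0=\frac1{2\psi_0},\qquad p_{j+1}=p_je^{-1/\psi_j},\qquad k_j=\Bigl\lceil\frac{\psi_j+1}{p_j}\Bigr\rceil .
\]
Since $\psi_j\le\psi_0+j$, we have $p_j\downarrow0$. So $k_j$ is nondecreasing and tends to infinity. Also $\psi_{j+1}\le\psi_j+1\le\psi_je^{1/\psi_j}$, so $p_j\le p_j\psi_j\le1/2$ for $j\ge0$. Consequently
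\begin{equation}\label{eq:kp}
\psi_j+1\le k_jp_j\le\psi_j+\tfrac32,\qquad k_jp_j^2\le\tfrac54 .
\end{equation}
Choose the distribution $\Prob(Z=e^{-j})=p_{j-1}-p_j$ for $j\ge0$, so that $\Prob(Z<e^{-j})=p_j$. Let $E_j=\{W_{k_j}=e^{-j}\}$.

\emph{Each $E_j$ violates the bound.} The weights $(1-e^{-1})e^{-i}$, $i\ge0$, form a probability distribution with mean $1/(e-1)<\log2$. Moreover $p_{j+i}\ge p_je^{-i/\psi_j}$. On $E_j$, Jensen's inequality therefore gives
\[
\frac{G_{k_j}}{W_{k_j}}=e^j\int_0^{e^{-j}}\Prob(Z\le z)\,dz=\sum_{i\ge0}(1-e^{-1})e^{-i}p_{j+i}>p_j\,2^{-1/\psi_j}.
\]
Since $2^x\le1+x$ on $[0,1]$, \eqref{eq:kp} yields $k_jG_{k_j}/W_{k_j}>\psi_j=\psi(\log(1/W_{k_j}))$.

\emph{The probability of $E_j$.} We have $\Prob(E_j)=(1-p_j)^{k_j}-(1-p_{j-1})^{k_j}$. By \eqref{eq:kp} and the inequality $\log(1-p)\ge-p-p^2$ for $0\le p\le1/2$, the first term is at least $e^{-\psi_j-3}$. The second term is zero for $j=0$. For $j\ge1$, its ratio to the first is at most
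\[
e^{-k_j(p_{j-1}-p_j)}\le e^{-k_jp_j/\psi_j}\le e^{-1}.
\]
Hence
\begin{equation}\label{eq:Ej}
\Prob(E_j)\ge e^{-\psi_j-4},\qquad\sum_{j\ge0}\Prob(E_j)\ge e^{-4}J(\psi).
\end{equation}

\emph{Correlations.} Let $i<j$ and $n=j-i$. On $E_j$, none of $Z_{k_i+1},\dots,Z_{k_j}$ is below $e^{-j}$, and these variables are independent of $E_i$. Since $p_j/p_i\le e^{-n/\psi_j}$, \eqref{eq:kp} gives
\[
\Prob(E_j\mid E_i)\le e^{-p_j(k_j-k_i)}\le\exp\Bigl(\tfrac12-\psi_j\bigl(1-e^{-n/\psi_j}\bigr)\Bigr).
\]
If $n\ge\psi_j^2$, then $\psi_je^{-n/\psi_j}\le1$, and the right side is at most $e^{3/2-\psi_j}$. If $n<\psi_j^2$, then
\[
\psi_j\bigl(1-e^{-n/\psi_j}\bigr)\ge\tfrac12\min(n,\psi_j)\ge\tfrac12\sqrt n .
\]
Together with \eqref{eq:Ej}, the two cases give a universal $C$ such that
\[
\Prob(E_i\cap E_j)\le C\,\Prob(E_i)\Bigl(\Prob(E_j)+e^{-\sqrt{j-i}/2}\Bigr).
\]

\emph{The second moment.} For a nonempty finite set $I$ of indices, let $B=\sum_{j\in I}\mathbf 1_{E_j}$ and $\lambda=\E B$. Since $\sum_ne^{-\sqrt n/2}<\infty$, we have $\E B^2\le C'(\lambda+\lambda^2)$ for a universal $C'$. By the Cauchy--Schwarz inequality,
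\[
\Prob\Bigl(\bigcup_{j\in I}E_j\Bigr)\ge\frac{\lambda^2}{\E B^2}\ge\frac{\lambda}{C'(1+\lambda)} .
\]
Letting $I$ increase to the set of all indices and using \eqref{eq:Ej} proves the first claim.

If $J(\psi)=\infty$, the same inequality gives $\Prob(\bigcup_{j\ge j_0}E_j)\ge1/C'$ for every $j_0$. So infinitely many $E_j$ occur with positive probability. Since $k_j\to\infty$, this event is unchanged by finite permutations of the i.i.d.\ sequence $(Z_i)$. By the Hewitt--Savage zero--one law, its probability is one.
\end{proof}

\end{document}
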